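\documentclass[a4paper, final]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Terms}{\mathcal{T}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Uni}{\operatorname{Uni}}
\newcommand{\UB}{\operatorname{UB}}
\newcommand{\val}[1]{[\![#1]\!]}

\begin{document}

\title{Bernays-Sch\"onfinkel-Ramsey with Strict Order over the Reals\\ Requires Nonelementary First-Order Refutations}
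\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bernays-Sch\"onfinkel-Ramsey fragment with simple bounds on real variables has refutations of elementary size. If constraints $x<y$ are added, satisfiability stays in NEXPTIME. We show that refutations nevertheless become nonelementary. For all large $k$ there is an unsatisfiable set of eight clauses, of length $O(k)$, such that every first-order refutation contains a formula longer than a tower of $k-3$ twos. Refutations may use arbitrary cuts, all true statements about the ordered field of reals, and the least-upper-bound schema. They may not use integer arithmetic or new nonconstant Skolem functions. The height of the tower is optimal up to a constant factor.
We also determine where the jump occurs. Adding a finite, complement-closed set of semialgebraic constraints preserves elementary refutations exactly if all of them are Boolean combinations of simple bounds. Adding finitely many order-definable constraints preserves them exactly if all are positive combinations of simple bounds and atoms $x\leq y$.
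\end{abstract}


\section{Introduction}\label{section:Introduction}

Sentences of the Bernays-Sch\"onfinkel-Ramsey (BSR) fragment have the quantifier prefix $\exists^*\forall^*$ and no function symbols other than constants. Voigt and Weidenbach~\cite{VW15} added real variables constrained by simple bounds $x\triangleleft c$, where $\triangleleft\in\{<,\leq,=,\neq,\geq,>\}$. They proved that exponentially many ground instances suffice to test satisfiability, which makes instance-based calculi decision procedures for the fragment. As next steps they proposed to admit constraints $x\triangleleft y$ and to develop practical procedures. Voigt~\cite{Voigt17} then proved decidability in the presence of $x\triangleleft y$. His algorithm guesses a model with a description of exponential size, so the problem remains in NEXPTIME. On unsatisfiable input, however, the algorithm does not derive a contradiction from the clauses.

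We show that no procedure that does derive one, by first-order reasoning modulo real arithmetic, can run in elementary time. Consider the following eight clauses, where $e_j$ abbreviates a pair of real variables $x_j,y_j$, the index $i$ ranges over $1,\ldots,6$, and all variables are universally quantified:
\[
\begin{array}{r@{\;\;\to\;\;}l}
x<y\wedge y<z\wedge x<z & D(x,y,x,z)\vee D(x,y,y,z)\\[.5ex]
 & P_1(e_0,\ldots,e_k)\vee\ldots\vee P_6(e_0,\ldots,e_k)\\[.5ex]
\bigwedge_{j=0}^{k}D(e_j,e_{j+1})\wedge P_i(e_0,\ldots,e_k)\wedge P_i(e_1,\ldots,e_{k+1}) & \Box~.
\end{array}
\]
The set is unsatisfiable by Ramsey's theorem. Yet for $k=3$, where no predicate has more than eight arguments, every unsatisfiable set of ground instances involves more than $2^{256}$ different terms (Example~\ref{example:Ground}).

A bound on ground instances says little about proofs with lemmas. Cuts can shorten proofs nonelementarily~\cite{Statman79,Orevkov82}, and they do so by reasoning briefly about a tower of instances. Our main result is that this is impossible here. For all large $k$, every refutation of the clauses contains a \emph{single formula} longer than a tower of $k-3$ twos, however many steps it takes (Theorem~\ref{theorem:Main}). The calculus is full first-order logic with cut. It receives as axioms all true statements of nonlinear real arithmetic and the least-upper-bound principle for all formulas, including those with uninterpreted predicates. A tower bound persists if definitions and fresh Skolem constants may be introduced (Corollary~\ref{corollary:Extension}). Integer arithmetic and fresh nonconstant Skolem functions are not covered.

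Since the fragment is decidable in doubly exponential time, this lower bound cannot be inferred from the complexity of the decision problem. We prove it by constructing a substitute for a model, which assigns truth values to all short formulas. The construction starts from colorings without monochromatic triangles, as used by Monk~\cite{Monk64,Monk71} in his work on relation algebras and proofs with few variables. The main task is to make it compatible with the whole theory of the reals at only elementary cost.

The lower bound needs very little from the constraint $x<y$, and this yields two dichotomies (Theorem~\ref{theorem:Dichotomy}). Among finite semialgebraic constraint languages closed under complement, only Boolean combinations of simple bounds admit elementary refutations. Among finite order-definable languages, the limit is given by positive combinations of simple bounds and atoms $x\leq y$. These are the real counterparts of the guards admitted in the array property fragment~\cite{BMS06} and in BSR with simple linear integer constraints~\cite{HVW17}.

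Section~\ref{section:Clauses} analyzes the clause sets and Section~\ref{section:Values} constructs the truth values. Section~\ref{section:Length} contains the lower bound and a matching upper bound, and Section~\ref{section:Limit} the dichotomies. Related work is discussed in Section~\ref{section:Conclusion}. The longer proofs are given in an appendix.


\section{Basic Definitions}\label{section:Definitions}

We use the clause notation of~\cite{VW15}. All variables range over $\Real$. We leave out the additional uninterpreted sort, which our lower bounds do not need. A \emph{constant} is a \emph{numeral} $r\in\Real$ or an uninterpreted \emph{Skolem constant}. A \emph{constraint language} is a finite set $\Lang$ of semialgebraic relations, i.e.\ relations given by Boolean combinations of polynomial inequalities.

\begin{definition}[BSR Clauses over a Constraint Language]
An \emph{atomic constraint} is a comparison $c\triangleleft d$ of constants, a \emph{simple bound} $x\triangleleft c$, or an expression $\rho(x_1,\ldots,x_r)$ with $\rho\in\Lang$. A \emph{free atom} has the form $P(x_1,\ldots,x_r)$ with an uninterpreted predicate symbol $P$. A \emph{BSR$(\Lang)$ clause} $\Lambda\;\|\;\Gamma\to\Delta$ consists of a multiset $\Lambda$ of atomic constraints and multisets $\Gamma,\Delta$ of free atoms. It stands for the formula $\bigwedge\Lambda\wedge\bigwedge\Gamma\to\bigvee\Delta$. An empty $\Delta$ is written $\Box$.
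\end{definition}

For $\Lang=\emptyset$ we obtain BSR with simple bounds. We write BSR(Ord) if $\Lang$ consists of the six relations $x\triangleleft y$. A \emph{hierarchic interpretation} $\A$ expands the ordered field $\Real$ by values for the Skolem constants and by a relation $P^\A$ for every uninterpreted $P$. A set of formulas is \emph{satisfiable} if some hierarchic interpretation makes all of them true under all variable assignments.

Proofs may use a richer language than clauses. \emph{Terms} are built from variables and constants with $+$ and $\cdot$. \emph{Formulas} are built from atoms $s<t$, $s=t$ and $P(t_1,\ldots,t_r)$ with $\neg$, $\vee$ and $\exists$. The other connectives, the quantifier $\forall$, and the relations in $\Lang$ are abbreviations, the latter for fixed quantifier-free formulas. We identify formulas that differ only in the names of bound variables. A formula is \emph{arithmetic} if it contains no uninterpreted predicate symbol. The \emph{length} of a formula is its number of symbols, where every variable and every numeral counts as one symbol.

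\begin{definition}[Refutations]\label{definition:Refutation}
A \emph{derivation} from a set $N$ of formulas is a finite sequence of formulas, each of which belongs to $N$, is an axiom, or follows from earlier ones by a rule. The axioms are
\begin{enumerate}[label=(A\arabic*), itemsep=0pt]
\item\label{ax:Taut} all instances of propositional tautologies,
\item\label{ax:Exists} $\varphi[x/t]\to\exists x\,\varphi$,
\item\label{ax:Equality} $s=t\wedge\varphi[x/s]\to\varphi[x/t]$,
\item\label{ax:Arith} all arithmetic formulas that hold in $\Real$ for all values of their variables and Skolem constants,
\item\label{ax:Sup} $(\exists y\,\varphi)\wedge(\exists u\,\UB(u))\to\exists u\bigl(\UB(u)\wedge\forall v\,(\UB(v)\to u\leq v)\bigr)$, where $u,v$ do not occur in $\varphi$ and $\UB(u)$ stands for $\neg\exists y\,(\varphi\wedge u<y)$.
\end{enumerate}
The rules are modus ponens, the step from $\varphi$ to $\varphi[x/t]$, and the step from $\varphi\to\psi$ to $(\exists x\,\varphi)\to\psi$ if $x$ is not free in $\psi$. A \emph{refutation} is a derivation of $0=1$. The \emph{size} of a derivation is the sum of the lengths of its formulas, and its \emph{width} is their maximum.
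\end{definition}

The calculus is sound for hierarchic interpretations, and it is generous on purpose. Instantiation, resolution and superposition steps, case distinctions, cuts and theory lemmas can all be expressed in it with elementary overhead. Our lower bounds therefore apply to the refutations produced by hierarchic superposition~\cite{BGW94} and by instantiation-based SMT solving~\cite{GdM09} over real arithmetic. Our upper bounds grow by at most one exponential if tautologies have to be derived.

We set $\tow(0):=1$ and $\tow(j+1):=2^{\tow(j)}$. A bound is \emph{elementary} if it is dominated by a fixed number of iterations of $n\mapsto 2^n$.


\section{A Family of Unsatisfiable Clause Sets}\label{section:Clauses}

We first isolate the property of $x<y$ on which the construction depends.

\begin{definition}[Separating Constraints and the Sets $N_k(\delta)$]\label{definition:Separating}
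Let $\delta(x,y)$ be a conjunction of atomic constraints, possibly with further variables. Write $a\leadsto b$ if $\delta(a,b)$ holds for some values of these variables. We call $\delta$ \emph{separating} if it contains no Skolem constants, $a\leadsto a$ holds for no $a$, and there is an infinite set $A\subseteq\Real$ with a strict linear order $\prec$ such that $a\prec b$ implies $a\leadsto b$.

For separating $\delta$ and $k\geq 1$, the set $N_k(\delta)$ consists of the clauses
\begin{align}
&\delta(x,y),\,\delta(y,z),\,\delta(x,z)\;\|\;\to D(x,y,x,z),\,D(x,y,y,z)~,\label{clause:One}\\
&\|\;\to P_1(e_0,\ldots,e_k),\ldots,P_6(e_0,\ldots,e_k)~,\label{clause:Two}\\
&\|\;D(e_0,e_1),\ldots,D(e_k,e_{k+1}),\,P_i(e_0,\ldots,e_k),\,P_i(e_1,\ldots,e_{k+1})\to\Box\quad(1\leq i\leq 6)~.\label{clause:Three}
\end{align}
Here $e_j$ stands for $x_j,y_j$, and the further variables in the three copies of $\delta$ are renamed apart.
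\end{definition}

Each of $x<y$, $x\neq y$ and $x+1\leq y$ is separating. For fixed $\delta$, the length of $N_k(\delta)$ is $O(k)$.

\begin{lemma}\label{lemma:Unsat}
$N_k(\delta)$ is unsatisfiable.
\end{lemma}
\begin{proof}
Suppose there is a model. To every subset $a_0\prec\ldots\prec a_{k+1}$ of $A$ assign three items:
\begin{itemize}[itemsep=0pt]
\item the truth value of $D(a_0,a_1,a_0,a_2)$,
\item the least $i$ such that $P_i$ holds for the \emph{star} $(a_0,a_1),(a_0,a_2),\ldots,(a_0,a_{k+1})$,
\item the least $i$ such that $P_i$ holds for the \emph{path} $(a_0,a_1),(a_1,a_2),\ldots,(a_k,a_{k+1})$.
\end{itemize}
The indices exist by (\ref{clause:Two}). Ramsey's theorem~\cite{Ramsey30} yields elements $a_0\prec\ldots\prec a_{2k+1}$ all of whose $(k+2)$-subsets receive the same items. Every triple $a\prec b\prec c$ among $a_0,\ldots,a_{k+2}$ is an initial segment of such a subset. Hence $D(a,b,a,c)$ holds for all of these triples or for none. In the first case let $e_j:=(a_0,a_{j+1})$ for $0\leq j\leq k+1$. In the second case (\ref{clause:One}) gives $D(a,b,b,c)$ for all of the triples, and we let $e_j:=(a_j,a_{j+1})$.

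In both cases $D(e_j,e_{j+1})$ holds for all $j\leq k$. The sequences $e_0,\ldots,e_k$ and $e_1,\ldots,e_{k+1}$ are two stars or two paths, so they satisfy a common $P_i$. This violates (\ref{clause:Three}).
\end{proof}

To explain why the contradiction is hard to find, we read $D(e,e')$ as ``the edges $e$ and $e'$ have different colors''. Then (\ref{clause:One}) forbids monochromatic triangles, while (\ref{clause:Two}) and (\ref{clause:Three}) limit the number of colors. The color reduction of Cole and Vishkin~\cite{CV86} shows that this limit is very high. Let $t_0:=6$ and $t_{j+1}:=2^{t_j/2}$. The sequence begins with $6,8,16,256,2^{128}$, and induction gives $t_j\geq 2\tow(j)+4$. Call a sequence \emph{proper} if neighboring entries differ.

\begin{lemma}\label{lemma:Reduction}
Let $\Col$ be a set with $t_k$ elements. There is a map $h:\Col^{k+1}\to\{1,\ldots,6\}$ such that $h(c_0,\ldots,c_k)\neq h(c_1,\ldots,c_{k+1})$ for every proper sequence $c_0,\ldots,c_{k+1}$.
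\end{lemma}
\begin{proof}
Identify an alphabet of size $t_{j+1}$ with the bit strings of length $t_j/2$. For strings $u\neq v$ let $d(u,v):=(i,u_i)$, where $i$ is the first position at which they differ. There are $t_j$ such pairs, and we let $d(u,u)$ be any of them. If $u\neq v$ and $v\neq w$, then $d(u,v)\neq d(v,w)$: when the positions agree, the bits $u_i$ and $v_i$ differ. So applying $d$ to all neighboring pairs turns a proper sequence over $t_{j+1}$ letters into a proper sequence over $t_j$ letters with one entry fewer. Let $h$ be the result of $k$ such rounds. These rounds turn a proper sequence $c_0,\ldots,c_{k+1}$ into the proper sequence $h(c_0,\ldots,c_k),\,h(c_1,\ldots,c_{k+1})$.
\end{proof}

From now on we fix $k\geq 3$, $T:=t_k$, and $\Col$ and $h$ as in the lemma. A \emph{coloring} of a finite set $S\subseteq\Real$ assigns a color $\chi(a,b)\in\Col$ to every two-element subset $\{a,b\}$ of $S$ so that no triangle is monochromatic. By convention, $\chi(a,a)$ is one fixed color, the same for all $\chi$ and $a$. A coloring interprets the predicates on $S$ by
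\begin{equation}\label{eq:Atoms}
\begin{aligned}
D(a,b,a',b')&\iff\chi(a,b)\neq\chi(a',b')~,\\
P_i(a_0,b_0,\ldots,a_k,b_k)&\iff h\bigl(\chi(a_0,b_0),\ldots,\chi(a_k,b_k)\bigr)=i~.
\end{aligned}
\end{equation}
This interpretation satisfies all instances of $N_k(\delta)$ whose free atoms have their arguments in $S$. For (\ref{clause:One}), note that the constraint forces $x,y,z$ to be distinct. Clause (\ref{clause:Two}) is immediate, and (\ref{clause:Three}) is Lemma~\ref{lemma:Reduction}.

\begin{example}\label{example:Ground}
For $k=3$ there are $256$ colors. Label up to $2^{256}$ reals with distinct bit strings of length $256$, and color each pair with the first position at which the labels differ. No triangle is monochromatic. Hence any set of ground instances of $N_3(\delta)$ over at most $2^{256}$ terms is satisfiable.
\end{example}


\section{Truth Values for Short Formulas}\label{section:Values}

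We begin with the idea. There is no coloring of all of $\Real$, so we do not try to choose one. Instead, the truth value of a formula will be a property of the colors on a small set of reals. For atoms, this property is given by (\ref{eq:Atoms}). The difficulty lies in a formula $\exists y\,\varphi$, which speaks about all reals at once. Arithmetic can single out only a limited number of values of $y$, and we add the points relevant for these to the small set. All other values lie in intervals of interchangeable candidates. For such an interval we record only whether the colors chosen so far leave room for a witness. This is consistent because colorings of small sets can always be combined.

\begin{lemma}\label{lemma:Amalgamation}
Let $S_1,S_2\subseteq S$ with $|S|\leq T$. Colorings of $S_1$ and $S_2$ that agree on $S_1\cap S_2$ have a common extension to a coloring of $S$.
\end{lemma}
\begin{proof}
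Start with the union of the two colorings. A triangle with three colored edges lies inside $S_1$ or inside $S_2$, so it is not monochromatic. Color the remaining edges $\{a,b\}$ one after another, each time with a color that does not yet occur on an edge at $a$. At most $T-2$ colors are excluded, and no monochromatic triangle arises.
\end{proof}

\begin{definition}[Conditions]
A \emph{condition} $\alpha$ consists of a finite set $\supp\alpha\subseteq\Real$, its \emph{support}, and a set of colorings of $\supp\alpha$. A coloring of a superset of $\supp\alpha$ \emph{satisfies} $\alpha$ if its restriction is one of these colorings. Let $m:=\lfloor\sqrt{T}\rfloor\geq 16$. A condition is \emph{small} if its support has at most $m$ elements. For small $\alpha,\gamma$ we write $\alpha\sqsubseteq\gamma$ if every coloring of $\supp\alpha\cup\supp\gamma$ that satisfies $\alpha$ also satisfies $\gamma$.
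\end{definition}

By Lemma~\ref{lemma:Amalgamation}, we may test $\alpha\sqsubseteq\gamma$ on any set of at most $T$ reals that contains both supports. So any $m$ small conditions can be viewed as subsets of one nonempty set, the set of colorings of the union of their supports, and $\sqsubseteq$ becomes inclusion. In particular, $\sqsubseteq$ is transitive. We identify $\alpha$ and $\gamma$ if $\alpha\sqsubseteq\gamma\sqsubseteq\alpha$. The result is a partial order with a greatest element $\top$ and a least element $\bot\neq\top$.

A \emph{supremum} always means a least upper bound in this order. Suprema need not exist. However, if the supports of a family of conditions all lie in one set $S$ with $|S|\leq m$, then its union, formed among the colorings of $S$, is its supremum.

\begin{definition}[Values of Formulas]\label{definition:Values}
Interpret all Skolem constants as $0$. For a formula $\varphi$ and a variable assignment $\beta$, the \emph{value} $\val{\varphi}_\beta$ is the small condition determined as follows.
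\begin{enumerate}[label=(\roman*), itemsep=0pt]
\item An arithmetic atom has the value $\top$ or $\bot$, according to its truth under $\beta$. An atom with predicate $D$ or $P_i$ has the value given by (\ref{eq:Atoms}), supported by the values of its arguments. All other atoms have the value $\bot$.
\item $\val{\neg\varphi}_\beta$ is the complement of $\val{\varphi}_\beta$, and $\val{\varphi\vee\psi}_\beta$ is the union of $\val{\varphi}_\beta$ and $\val{\psi}_\beta$, where the conditions involved are viewed as sets of colorings of the union of their supports.
\item $\val{\exists y\,\varphi}_\beta$ is the supremum of the values $\val{\varphi}_{\beta[y\mapsto b]}$ with $b\in\Real$.
\end{enumerate}
The value is undefined if there is no such small condition or if a value it refers to is undefined.
\end{definition}

Values are unique when they exist. Hence the usual inductions show that $\val{\varphi}_\beta$ depends only on the values of the free variables of $\varphi$, and that
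\begin{equation}\label{eq:Substitution}
\val{\varphi[x/t]}_\beta=\val{\varphi}_{\beta[x\mapsto\beta(t)]}~.
\end{equation}

\begin{example}
Let $\beta(x)=4$. The value of $\exists y\,\bigl(y\cdot y=x\wedge\neg D(x,y,0,1)\bigr)$ is the condition ``$\chi(4,2)=\chi(0,1)$ or $\chi(4,-2)=\chi(0,1)$''. Arithmetic has brought the points $2$ and $-2$ into the support. In contrast, the value of
\[ \exists y\,\bigl(x<y\wedge\neg D(x,y,0,1)\wedge\neg D(0,y,0,1)\bigr) \]
is ``$\chi(0,4)\neq\chi(0,1)$''. Infinitely many candidates for $y$ are available, and a fresh one can be joined to both $0$ and $4$ in the color $\chi(0,1)$ exactly if this does not close a monochromatic triangle.
\end{example}

The next lemma is the core of the paper. It shows that supports grow only doubly exponentially with the length of a formula, independently of the number of colors.

\begin{lemma}\label{lemma:Existence}
There is a constant $\mathfrak{c}\geq 1$, independent of $k$, such that the following holds for all $n\geq 2$ with
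\begin{equation}\label{eq:Short}
2^{2^{\mathfrak{c}n^2}}\leq m~.
\end{equation}
\begin{enumerate}[label=(\roman*), itemsep=0pt]
\item\label{item:Exists} Every formula of length at most $n$ has a value under every assignment.
\item\label{item:Intervals} Let $\exists y\,\varphi$ have length at most $n$ and let $\beta$ be an assignment. There are a set $S$ with $|S|\leq m$, a partition of $\Real$ into finitely many points and open intervals $J$, and conditions $\eta_J$ with support in $S$, with the following property. If $J'$ is $J$ or a nonempty open subinterval of $J$, then $\eta_J$ is the supremum of the values $\val{\varphi}_{\beta[y\mapsto b]}$ with $b\in J'$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. It describes the support of a value by a list of semialgebraic functions of the free variables, and it handles a quantifier by a cylindrical algebraic decomposition. The support points must never be treated as additional variables, since the cost of a decomposition is doubly exponential in the dimension and the resulting bound would be a tower. It suffices to know which pairs of support functions coincide and which of them are locally constant. Both can be expressed in dimension $n+O(1)$.

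\begin{lemma}\label{lemma:Soundness}
Let $n\geq 2$ satisfy (\ref{eq:Short}). In a derivation from $N_k(\delta)$ of width at most $n$, every formula has the value $\top$ under every assignment.
\end{lemma}

Each axiom or inference involves few values, which behave like ordinary sets, and the quantifier laws are the defining properties of a supremum. Axiom \ref{ax:Sup} follows from Lemma~\ref{lemma:Existence}\ref{item:Intervals}. The details are again in the appendix.


\section{The Length of Refutations}\label{section:Length}

\begin{theorem}\label{theorem:Main}
For all sufficiently large $k$ and every separating constraint $\delta$, the clause set $N_k(\delta)$ is unsatisfiable, and each of its refutations in the sense of Definition~\ref{definition:Refutation} contains a formula of length greater than $\tow(k-3)$.
\end{theorem}
\begin{proof}
Unsatisfiability is Lemma~\ref{lemma:Unsat}. Let $n:=\tow(k-3)$. For large $k$ we have $\mathfrak{c}n^2\leq 2^n-1=\tow(k-2)-1$, and therefore
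\[ 2^{2^{\mathfrak{c}n^2}}\;\leq\;2^{\tow(k-1)/2}\;=\;\sqrt{\tow(k)}\;\leq\;m~. \]
By Lemma~\ref{lemma:Soundness}, every formula in a derivation of width at most $n$ has the value $\top$. But $0=1$ has the value $\bot$.
\end{proof}

Provers often introduce new symbols, for instance to split clauses or to name instantiation points. An \emph{extended refutation} of $N$ may use a sequence of further axioms. Each is either a definition $Q(\bar{x})\leftrightarrow\varphi$, with the free variables of $\varphi$ among the distinct variables $\bar{x}$, or a sentence $(\exists x\,\varphi)\to\varphi[x/c]$. The predicate $Q$ or the Skolem constant $c$ must not occur in $N$, in $\varphi$, or in an earlier axiom of the sequence.

\begin{corollary}\label{corollary:Extension}
For all sufficiently large $k$ and every separating $\delta$, every extended refutation of $N_k(\delta)$ has size greater than $\tow(k-5)$.
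\end{corollary}
\begin{proof}
Let $L$ be the size. Unfold the definitions, starting with the last one. Each unfolding multiplies the size by at most $L$, preserves the axioms and inferences, and turns the definition into a tautology. The result has size at most $L^{L+1}$.

Let $H_1,\ldots,H_r$ be the axioms for the new constants. As they are sentences, the deduction theorem gives an ordinary derivation of $H_r\to(\ldots\to(H_1\to 0=1))$. Replace the new constants by new variables $z_1,\ldots,z_r$. The formula $\exists z_r\,H_r$ is derivable, and $z_r$ does not occur in the earlier $H_j$. So the quantifier rule and modus ponens remove $H_r$, and in the same way $H_{r-1},\ldots,H_1$. We obtain a refutation of width $O(L^{L+1})$. If $L\leq\tow(k-5)$ and $k$ is large, this width is less than $\tow(k-3)$, contradicting Theorem~\ref{theorem:Main}.
\end{proof}

For BSR(Ord), the height of the tower is optimal up to a constant factor, and one can name the principle that the calculus lacks. Let $B$ consist of $0$ and the constants of a clause set $N$. The set $\Uni(N)$ contains, for every uninterpreted predicate $P$ in $N$, the \emph{uniformity axiom}
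\[ \bigwedge\bigl(s<s'\leftrightarrow t<t'\bigr)\wedge P(\bar{x})\to P(\bar{y})~, \]
where $(s,t)$ and $(s',t')$ range over the pairs $(x_i,y_i)$ and the pairs $(c,c)$ with $c\in B$. These axioms have polynomial length. In general, they are not consequences of $N$.

\begin{proposition}\label{proposition:Upper}
Let $N$ be a BSR(Ord) clause set of length $n$. Then $N$ and $N\cup\Uni(N)$ are equisatisfiable. If they are unsatisfiable, then $N$ has a refutation of size $\tow(O(n))$, and $N\cup\Uni(N)$ has a refutation of size $2^{n^{O(1)}}$.
\end{proposition}

Equisatisfiability is Voigt's theorem on uniform models~\cite{Voigt17}, and the two bounds come from the same Ramsey argument. We include a proof in the appendix. Together with Theorem~\ref{theorem:Main}, the proposition shows that the worst-case size of shortest refutations for BSR(Ord) is $\tow(\Theta(n))$. It also shows that adding the uniformity axioms shortens refutations nonelementarily, even when cuts and definitions are already available.


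\section{The Limits of Elementary Refutations}\label{section:Limit}

We now ask which constraints can be added to simple bounds without this explosion. A relation is \emph{order-definable} if it is a Boolean combination of atoms $x\leq y$ and simple bounds with numerals. It is \emph{positive} if it can be built from such atoms with $\wedge$ and $\vee$ alone. Every Boolean combination of simple bounds is positive, because the negation of a simple bound is a simple bound.

Call a constraint language $\Lang$ \emph{easy} if all unsatisfiable BSR$(\Lang)$ clause sets of length $n$ have refutations of size $2^{n^{O(1)}}$. Call it \emph{hard} if, for all large $k$, there is an unsatisfiable BSR$(\Lang)$ clause set of length $O(k)$ without a refutation of width at most $\tow(k-3)$.

\begin{theorem}\label{theorem:Dichotomy}
Let $\Lang$ be a finite set of semialgebraic relations.
\begin{enumerate}[label=(\roman*), itemsep=0pt]
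\item\label{item:Complement} Suppose $\Lang$ is closed under complement. If all its relations are Boolean combinations of simple bounds with numerals, then $\Lang$ is easy. Otherwise it is hard.
\item\label{item:Order} Suppose all relations in $\Lang$ are order-definable. If all of them are positive, then $\Lang$ is easy. Otherwise it is hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Languages of positive relations are easy by the instantiation method of~\cite{VW15,BMS06,HVW17}; see Lemma~\ref{lemma:Positive} in the appendix. By Theorem~\ref{theorem:Main}, it remains to find a separating constraint in the other cases.
\smallskip

\noindent Ad \ref{item:Complement}:
Let $\rho\in\Lang$ not be a Boolean combination of simple bounds. Write $a\sim_i a'$ if exchanging $a$ and $a'$ in the $i$-th argument never changes membership in $\rho$. The classes of $\sim_i$ are semialgebraic subsets of $\Real$, hence finite unions of points and intervals. Changing one argument at a time, we see that $\rho$ is a union of products of such classes. So some $\sim_i$, say $\sim_1$, has infinitely many classes.

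Choose pairwise inequivalent reals $a_0,a_1,\ldots$, and let $\delta(x,y):=\rho(x,\bar{z})\wedge\overline{\rho}(y,\bar{z})$, where $\overline{\rho}$ is the complement of $\rho$. Then $a\leadsto a$ never holds, and for all $i<j$ we have $a_i\leadsto a_j$ or $a_j\leadsto a_i$. By Ramsey's theorem, the same alternative holds throughout an infinite subsequence. Ordering it by increasing or by decreasing index shows that $\delta$ is separating.
\smallskip

\noindent Ad \ref{item:Order}:
Let $\rho\in\Lang$ not be positive, and let $F$ be the set of numerals in a definition of $\rho$. Membership in $\rho$ depends only on the \emph{type} of a tuple, i.e.\ on how its entries compare with each other and with the elements of $F$. A \emph{merge} of a tuple $\bar{a}$ takes two entries $u<v$ such that $[u,v]$ contains no element of $F$ and no third value from $\bar{a}$, and replaces all occurrences of $v$ by $u$.

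Let $\pi_{\bar{a}}$ be the conjunction of all atoms $x_i\leq x_j$ and $x_i\triangleleft r$, $r\in F$, that hold for $\bar{a}$. Every solution of $\pi_{\bar{a}}$ has the type of a tuple obtained from $\bar{a}$ by a sequence of merges. If $\rho$ were closed under merges, it would thus be the disjunction of the finitely many formulas $\pi_{\bar{a}}$ with $\bar{a}\in\rho$, and hence positive. So there is a tuple $\bar{a}\in\rho$ that leaves $\rho$ when some $u<v$ are merged.

Apply $\rho$ to the tuple of variables that has $x$ at the positions of $u$, has $y$ at the positions of $v$, and has $z_i$ at every other position $i$. Let $\delta(x,y)$ consist of this atom and the simple bounds $z_i=a_i$, $u\leq x\leq v$ and $u\leq y\leq v$. For $x<y$ in $[u,v]$, the arguments of $\rho$ have the type of $\bar{a}$. For $x=y$, they have the type of the merged tuple. Hence $\delta$ is separating, with $A=[u,v]$.
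\end{proof}

For example, $\{x\leq y\}$ is easy, whereas each of $\{x<y\}$ and $\{x\neq y\}$ is hard. All three languages give subfragments of the decidable fragment BSR(Ord).


\section{Conclusion and Future Work}\label{section:Conclusion}

For BSR over the reals, elementary first-order refutations are lost well before decidability is. Among complement-closed semialgebraic constraint languages, they end exactly at the simple bounds of~\cite{VW15}. A procedure for BSR(Ord) with elementary running time must sometimes report unsatisfiability without a refutation in our calculus. It can do so by exhausting the candidates for a uniform model, or by adding axioms such as $\Uni(N)$ that only preserve satisfiability. Better instantiation heuristics, lemma generation and stronger solvers for real arithmetic cannot replace such a step.

Tower-type bounds on the finite models of $\exists^*\forall^*$ sentences are known, see the survey by Pikhurko and Verbitsky~\cite{PV11}. Like Example~\ref{example:Ground}, they concern the number of elements needed for a contradiction and do not bound proofs with cuts. The closest precursors of our argument are the results on provability with finitely many variables by Monk~\cite{Monk64,Monk71}, Maddux~\cite{Maddux91}, and Hirsch, Hodkinson and Maddux~\cite{HHM02}, which concern pure logic. Lemma~\ref{lemma:Amalgamation} is the basic observation of that line of work. Assigning sets of small partial structures as truth values is familiar from lower bounds for bounded-depth propositional proofs~\cite{KPW95}. Our treatment of a quantifier resembles the one for generic predicates by Chatzidakis and Pillay~\cite{CP98}, and the validity of \ref{ax:Sup} parallels results on generic expansions of o-minimal structures~\cite{DMS10}. Those works deal with consistent theories, where no bound on supports is needed. The criterion in the proof of Theorem~\ref{theorem:Dichotomy}\ref{item:Complement} is a standard one for variable independence, cf.~\cite{Libkin03}. What is new here is the quantitative construction over the real field in Lemma~\ref{lemma:Existence}, and with it the lower bound and the dichotomies.

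We leave three questions open. The first is whether the lower bound survives when proofs may introduce nonconstant Skolem functions. The second is whether it holds over the integers with Presburger arithmetic. There an interval can have any finite number of elements, so our distinction between few and infinitely many candidates is not available. The third is the classification of semialgebraic languages that are neither closed under complement nor order-definable.


\newpage
\appendix
\section*{Appendix}

\subsection*{Details related to Truth Values (Section~\ref{section:Values})}

For a tuple $\bar{p}=(p_1,\ldots,p_r)$ of reals and a set $G\subseteq\Col^{r\times r}$ of matrices, let $\langle\bar{p};G\rangle$ be the condition with support $\{p_1,\ldots,p_r\}$ that is satisfied by $\chi$ if and only if the matrix $\bigl(\chi(p_i,p_j)\bigr)_{i,j}$ lies in $G$. The \emph{equality pattern} of $\bar{p}$ is the set of pairs $(i,j)$ with $p_i=p_j$. Which matrices arise from colorings of $\{p_1,\ldots,p_r\}$ depends only on this pattern.

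\begin{lemma}\label{lemma:Supremum}
Let $r\leq m$, $G\subseteq\Col^{r\times r}$ and $I\subseteq\{1,\ldots,r\}$. Let $(\bar{p}^{\,b})_{b\in J}$ be a family of $r$-tuples with the same equality pattern such that
\begin{enumerate}[label=(\alph*), itemsep=0pt]
\item\label{item:Fixed} for $i\in I$, the entry $p_i^b=p_i$ does not depend on $b$, and
\item\label{item:Fresh} for every finite $F\subseteq\Real$ there is some $b\in J$ with $p_i^b\notin F$ for all $i\notin I$.
\end{enumerate}
Then the conditions $\alpha_b:=\langle\bar{p}^{\,b};G\rangle$ have a supremum of the form $\langle(p_i)_{i\in I};G'\rangle$, where $G'$ depends only on $G$, $I$ and the equality pattern.
\end{lemma}
\begin{proof}
Take the matrices in $G$ that arise from a coloring of a tuple with the given equality pattern, and let $G'$ consist of their restrictions to $I\times I$. Put $\eta:=\langle(p_i)_{i\in I};G'\rangle$. Then $\alpha_b\sqsubseteq\eta$ for all $b$.

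Let $\gamma$ be any small upper bound, let $F:=\supp\eta\cup\supp\gamma$, and let $\chi$ be a coloring of $F$ that satisfies $\eta$. Choose $b$ as in \ref{item:Fresh}, so that $F\cap\supp\alpha_b=\supp\eta$. By the definition of $G'$, some coloring $\chi'$ of $\supp\alpha_b$ satisfies $\alpha_b$ and agrees with $\chi$ on $\supp\eta$. Since $|F\cup\supp\alpha_b|\leq 2m\leq T$, Lemma~\ref{lemma:Amalgamation} gives a common extension of $\chi$ and $\chi'$. It satisfies $\alpha_b$ and therefore $\gamma$. Hence $\chi$ satisfies $\gamma$, which proves $\eta\sqsubseteq\gamma$.
\end{proof}

Call a subset of $\Real^\ell$ \emph{$s$-simple} if it is a Boolean combination, of any size, of sign conditions on at most $s$ real polynomials of degree at most $s$. We use cylindrical algebraic decomposition in the following form; see~\cite{Collins75} and~\cite[Chapters~5 and~11]{BPR06}. It is the variant in which the polynomials are closed under derivatives before each projection, so that all cells are described by sign conditions.

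\begin{proposition}[Cylindrical Algebraic Decomposition]\label{proposition:CAD}
There is a constant $c$ with the following property. Let $s\geq 2$, $\ell\geq 0$ and $s':=s^{2^{c(\ell+1)}}$. Given at most $s$ many $s$-simple subsets of $\Real^{\ell+1}$, there are a partition of $\Real^{\ell+1}$ into at most $s'$ \emph{cells} and a partition of $\Real^\ell$ into \emph{base cells} such that
\begin{enumerate}[label=(\roman*), itemsep=0pt]
\item every given set is a union of cells,
\item every cell $Y$ projects onto a base cell $X$, and the fibers $Y_{\bar{a}}:=\{b\mid(\bar{a},b)\in Y\}$ with $\bar{a}\in X$ are either all points or all open intervals, and
\item all cells and base cells are $s'$-simple.
\end{enumerate}
\end{proposition}

In particular, the projection of an $s$-simple set is a union of base cells and thus $(s')^2$-simple.

\subsubsection*{Proof of Lemma~\ref{lemma:Existence}}
\begin{proof}
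We write $s^+$ for any bound of the form $s^{2^{O(n)}}$ with an absolute implied constant. By Proposition~\ref{proposition:CAD}, a set in dimension $n+O(1)$ is $s^+$-simple if it is defined from a bounded number of $s$-simple sets with a bounded number of quantifiers.

Let the free variables of $\varphi$ be among $x_1,\ldots,x_\ell$, where $\ell\leq n$. An \emph{$s$-description} of $\varphi$ consists of
\begin{itemize}[itemsep=0pt]
\item functions $f_1,\ldots,f_r:\Real^\ell\to\Real$ with $r\leq s$, whose graphs are $s$-simple,
\item a partition of $\Real^\ell$ into at most $s$ parts $Z$, all $s$-simple, and
\item a set $G_Z\subseteq\Col^{r\times r}$ for every part $Z$,
\end{itemize}
such that for all $\bar{a}\in Z$ the value of $\varphi$ at $\bar{a}$ exists and equals $\langle f_1(\bar{a}),\ldots,f_r(\bar{a});G_Z\rangle$. No bound is imposed on the sets $G_Z$. Adding unused variables does not change $s$.

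We show by induction that every formula of length at most $n$ and height at most $j\leq n$ has an $s_j$-description. Here $s_0:=n$ and $s_{j+1}:=s_j^{2^{c'n}}$ for a sufficiently large absolute constant $c'$. Thus $s_j\leq n^{2^{c'n^2}}$, and we choose $\mathfrak{c}$ so that this is at most $2^{2^{\mathfrak{c}n^2}}$. By (\ref{eq:Short}), all conditions constructed below are then small.

\begin{description}
\item Case of an atom.
For an arithmetic atom we need no functions, and we partition according to its truth. For any other atom we take a single part and use the argument terms as functions. These are at most $n$ polynomials of degree at most $n$.

\item Case $\neg\varphi$.
Replace every $G_Z$ by its complement.

\item Case $\varphi\vee\psi$.
Given $s$-descriptions of $\varphi$ and $\psi$, concatenate the lists of functions and intersect the parts. On the intersection of $Z$ and $Z'$, accept a matrix if its first diagonal block lies in $G_Z$ or its second diagonal block lies in $G_{Z'}$. This is an $s^2$-description.

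\item Case $\exists y\,\varphi$.
Let $\bar{x}=x_1,\ldots,x_\ell$ be the free variables of $\exists y\,\varphi$, and take an $s$-description of $\varphi$ in the variables $\bar{x},y$. Consider the sets
\begin{align*}
E_{ij}&:=\{(\bar{a},b)\mid f_i(\bar{a},b)=f_j(\bar{a},b)\}~,\\
W_i&:=\{(\bar{a},b)\mid f_i(\bar{a},\cdot)\text{ is constant on a neighborhood of }b\}~.
\end{align*}
Each is defined from at most two graphs with a bounded number of quantifiers, so it is $s^+$-simple. Apply Proposition~\ref{proposition:CAD} to all sets $Z$, $E_{ij}$ and $W_i$. We obtain at most $s^+$ cells, and all cells and base cells are $s^+$-simple.

Let $Y$ be a cell with base cell $X$. For $\bar{a}\in X$ choose a sample point $g_Y(\bar{a})\in Y_{\bar{a}}$ as follows: the only element of a one-point fiber, the midpoint of a bounded interval, the point at distance $1$ from the end of a half-line, and $0$ if the fiber is $\Real$. Outside $X$ let $g_Y$ be $0$. Put
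\[ f_{i,Y}(\bar{a}):=f_i\bigl(\bar{a},g_Y(\bar{a})\bigr)~. \]
There are at most $s^+$ such functions. The graph of each is defined from $Y$ and the graph of $f_i$ with a bounded number of quantifiers, so it is $s^+$-simple.

Let $I_Y:=\{1,\ldots,r\}$ if the fibers of $Y$ are points, and $I_Y:=\{i\mid Y\subseteq W_i\}$ otherwise. Let $Z$ be the part containing $Y$. Fix $\bar{a}\in X$, and let $J'$ be $Y_{\bar{a}}$ or a nonempty open subinterval of it. We check that Lemma~\ref{lemma:Supremum} applies to $G_Z$, $I_Y$ and the tuples $\bigl(f_1(\bar{a},b),\ldots,f_r(\bar{a},b)\bigr)$ with $b\in J'$.

The equality pattern is constant on $Y$, because every $E_{ij}$ is a union of cells. If the fiber is a point, \ref{item:Fixed} and \ref{item:Fresh} are trivial. Suppose it is an interval. For $i\in I_Y$, the function $f_i(\bar{a},\cdot)$ is locally constant on $Y_{\bar{a}}$, hence constant with value $f_{i,Y}(\bar{a})$. This gives \ref{item:Fixed}. For $i\notin I_Y$, the cell $Y$ is disjoint from $W_i$. So every level set of $f_i(\bar{a},\cdot)$ in $Y_{\bar{a}}$ is a semialgebraic set without interior, and hence finite. A finite set $F$ therefore excludes only finitely many $b\in J'$, which gives \ref{item:Fresh}.

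Consequently, the values of $\varphi$ at $(\bar{a},b)$ with $b\in J'$ have the supremum
\[ \eta_Y(\bar{a}):=\bigl\langle(f_{i,Y}(\bar{a}))_{i\in I_Y};\,G'_Y\bigr\rangle~, \]
where $G'_Y$ depends neither on $\bar{a}$ nor on $J'$.

As $Y$ ranges over the cells above $X$, the fibers $Y_{\bar{a}}$ partition $\Real$. The supports of the conditions $\eta_Y(\bar{a})$ lie in the set $S$ of all values $f_{i,Y}(\bar{a})$, and $|S|\leq s^+\leq m$. So the union of these conditions is their supremum. It is then also the supremum of the values of $\varphi$ at $(\bar{a},b)$ over all $b\in\Real$, i.e.\ the value of $\exists y\,\varphi$ at $\bar{a}$.

We thus obtain an $s^+$-description of $\exists y\,\varphi$. Its functions are the $f_{i,Y}$ and its parts are the base cells. The set $G_X$ accepts a matrix if, for some cell $Y$ above $X$, the block indexed by the pairs $(i,Y)$ with $i\in I_Y$ lies in $G'_Y$.
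\end{description}
This proves \ref{item:Exists}. The fibers $Y_{\bar{a}}$, the conditions $\eta_Y(\bar{a})$ and the set $S$ from the last case establish \ref{item:Intervals}.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lemma:Soundness}}
\begin{proof}
By Lemma~\ref{lemma:Existence}, all formulas of the derivation and all their subformulas have values. We proceed by induction along the derivation and fix an assignment $\beta$. Note that $\val{\varphi\to\psi}_\beta=\top$ if and only if $\val{\varphi}_\beta\sqsubseteq\val{\psi}_\beta$.

A formula of length at most $n$ has at most $n\leq m$ subformulas. So the supports of their values under $\beta$ have at most $T$ elements in total. Every coloring of this set makes each subformula true or false, according to whether it satisfies its value, and this truth assignment respects $\neg$ and $\vee$. Hence the axioms \ref{ax:Taut} have the value $\top$. So do the clauses of $N_k(\delta)$, by the observation following (\ref{eq:Atoms}).

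An induction shows that an arithmetic formula has the value $\top$ if it is true under $\beta$, and $\bot$ otherwise. This settles \ref{ax:Arith}. Axiom \ref{ax:Exists} follows from (\ref{eq:Substitution}), since a supremum is an upper bound. In \ref{ax:Equality}, either $s=t$ has the value $\bot$, or $\varphi[x/s]$ and $\varphi[x/t]$ have the same value by (\ref{eq:Substitution}).

For \ref{ax:Sup}, take $S$ and the conditions $\eta_J$ from Lemma~\ref{lemma:Existence}\ref{item:Intervals}. For a coloring $\chi$ of $S$, let $M_\chi\subseteq\Real$ be the union of those $J$ for which $\chi$ satisfies $\eta_J$. The value of $\exists y\,\varphi$ is the union of all $\eta_J$, so $\chi$ satisfies it if and only if $M_\chi\neq\emptyset$. For any real $a$, the set $J\cap(a,+\infty)$ is empty, equal to $J$, or a nonempty open subinterval of $J$. Hence the value of $\exists y\,(\varphi\wedge u<y)$ at $u=a$ is the union of those $\eta_J$ for which $J$ meets $(a,+\infty)$. Thus the value of $\UB(u)$ at $u=a$ has its support in $S$, and $\chi$ satisfies it if and only if $a$ is an upper bound of $M_\chi$. On conditions with support in $S$, the remaining connectives and quantifiers of the axiom act as complements and unions of sets of colorings. So $\chi$ satisfies the value of the axiom if and only if $M_\chi$ is empty, is unbounded above, or has a least upper bound. This holds for every set of reals.

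It remains to check the rules. Modus ponens preserves the value $\top$ by the first remark of the proof, and substitution does so by (\ref{eq:Substitution}). Finally, suppose $\varphi\to\psi$ has the value $\top$ under all assignments and $x$ is not free in $\psi$. Then $\val{\psi}_\beta$ is a small upper bound of all $\val{\varphi}_{\beta[x\mapsto b]}$, and hence $\val{\exists x\,\varphi}_\beta\sqsubseteq\val{\psi}_\beta$.
\end{proof}


\subsection*{Details related to the Upper Bounds (Sections~\ref{section:Length} and~\ref{section:Limit})}

\begin{lemma}\label{lemma:GroundRefutation}
Let $N$ be a set of quantifier-free formulas of total length $n$, in which all arguments of uninterpreted predicates are variables and every arithmetic atom has at most $d$ variables. Let $\Terms$ be a set of $\theta\geq 2$ ground terms of length $O(1)$. If the instances of $N$ over $\Terms$ are unsatisfiable, then $N$ has a refutation of size $2^{(n\theta)^{O(1)}}$, where the implied constant depends on $d$.
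\end{lemma}
\begin{proof}
Derive the at most $n\theta^n$ instances by substitution. Consider their arithmetic atoms together with the equations between terms of $\Terms$. These are at most $n\theta^d+\theta^2$ atoms. Form the disjunction of all complete conjunctions of literals over these atoms that hold for some values of the Skolem constants. It is an axiom \ref{ax:Arith}. Add the axioms \ref{ax:Equality} of the form $s=t\wedge P(\ldots,s,\ldots)\to P(\ldots,t,\ldots)$, for the predicates of $N$ and with all arguments in $\Terms$.

A propositional model of all these formulas $\varphi_1,\ldots,\varphi_r$ would give values for the Skolem constants and well-defined predicates on the values of $\Terms$, and hence a hierarchic model of the instances. So $\varphi_1\to(\ldots\to(\varphi_r\to 0=1))$ is a tautology, and modus ponens completes the refutation.
\end{proof}

Given an interpretation, the values of a finite set $B$ of constants cut $\Real$ into points and open intervals. We call these the \emph{$B$-parts}.

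\begin{lemma}\label{lemma:Positive}
Every finite set $\Lang$ of positive relations is easy.
\end{lemma}
\begin{proof}
Let $N$ be a BSR$(\Lang)$ clause set of length $n$. Let $B$ consist of $0$, the constants of $N$, and the numerals in positive definitions of the relations in $\Lang$. Let $\Terms$ consist of the $O(n^2)$ terms $\frac{1}{2}(c+d)$, $c-1$ and $c+1$ with $c,d\in B$. By Lemma~\ref{lemma:GroundRefutation}, it suffices to turn a model $\A$ of the instances of $N$ over $\Terms$ into a model of $N$.

Every $B$-part contains the value of a term in $\Terms$. Choose one such value per part, and let $g$ map each real to the value chosen for its part. The map $g$ is weakly increasing and preserves the parts, so it preserves all atomic constraints of $N$. Let $\B$ interpret the constants as $\A$ does, and let $\bar{a}\in P^\B$ if and only if $g(\bar{a})\in P^\A$. If the constraints of a clause hold under $\beta$, then they hold under $g\circ\beta$. So its free part $\Gamma\to\Delta$ holds in $\A$ under $g\circ\beta$, and hence in $\B$ under $\beta$.
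\end{proof}

\subsubsection*{Proof of Proposition~\ref{proposition:Upper}}
\begin{proof}
Recall that $B$ consists of $0$ and the constants of $N$. For $M\geq 1$, let $\Terms_M$ consist of the terms $c+\frac{j}{M+1}(d-c)$, $c+j$ and $c-j$ with $c,d\in B$ and $0\leq j\leq M$. Under any interpretation, the values of $\Terms_M$ include the values of $B$ and at least $M$ points in each open $B$-part. Call two tuples \emph{similar} if their entries compare in the same way with each other and with the values of $B$.

Let $\A$ be a model of the instances of $N$ over $\Terms_M$. Call a set $V$ of values of $\Terms_M$ \emph{uniform} if it contains the values of $B$ and at least $n$ points of each open part, and if similar tuples over $V$ satisfy the same predicates of $N$. Given a uniform $V$, every tuple of at most $n$ reals is similar to a tuple over $V$. Define $\B$ by keeping the constants and evaluating each predicate at a similar tuple over $V$. Then $\B$ satisfies $\Uni(N)$. It also satisfies $N$, because the values of the variables of a clause can be replaced by a similar tuple over $V$ without changing the truth of any atom. So a uniform set yields a model of $N\cup\Uni(N)$.

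If $M=n$ and $\A$ also satisfies the instances of $\Uni(N)$ over $\Terms_n$, then the set of all values of $\Terms_n$ is uniform. Hence, for unsatisfiable $N$, the instances of $N\cup\Uni(N)$ over $\Terms_n$ are unsatisfiable. Lemma~\ref{lemma:GroundRefutation} gives a refutation of size $2^{n^{O(1)}}$.

Finally, we show that a uniform set always exists for a suitable $M=\tow(O(n))$. Let $J_1<\ldots<J_q$ be the open parts, where $q\leq n+2$, and choose values $a_{i,1}<\ldots<a_{i,M}$ of $\Terms_M$ in $J_i$. Label each subset $j_1<\ldots<j_n$ of $\{1,\ldots,M\}$ with the set of all true atoms whose predicate occurs in $N$ and whose arguments are constants from $B$ or points $a_{i,j_l}$. In the label, the point $a_{i,j_l}$ is represented by the pair $(i,l)$. There are $2^{2^{O(n\log n)}}$ labels.

By the Erd\H{o}s-Rado bound~\cite{ER52}, the Ramsey number for $n$-element subsets is at most an $O(n)$-fold exponential in the number of labels and the desired size. So $M=\tow(O(n))$ guarantees a set $H$ of $(q+1)n$ indices all of whose $n$-subsets have the same label. Split $H$ into consecutive blocks $H_1,\ldots,H_{q+1}$ of size $n$. Let $V$ consist of the values of $B$ and the points $a_{i,j}$ with $i\leq q$ and $j\in H_i$.

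Two similar tuples over $V$, of length at most $n$, use equally many indices, and the increasing bijection between their index sets matches corresponding entries. Pad both index sets to size $n$ with elements of $H_{q+1}$. The padded sets have the same label, so the tuples satisfy the same predicates. Thus $V$ is uniform.

Applied to a model of $N$, this proves equisatisfiability. If $N$ is unsatisfiable, it shows that the instances of $N$ over $\Terms_M$ are unsatisfiable, and Lemma~\ref{lemma:GroundRefutation} gives a refutation of size $\tow(O(n))$.
\end{proof}

\end{document}
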